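# Two Queries and a Bet: Deterring Collusion through Ideal MPC in PIR with Deniable Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-server private information retrieval (PIR) is private only if the servers do not collude. Gong, Henry, Psomas and Kate proposed replacing this assumption with rationality, by paying colluders to report each other. However, colluders can use secure multi-party computation (MPC) to learn the client's index and nothing else. They then hold no more evidence than a server that knew the index beforehand. Later work avoids this obstacle by assuming that some functions are infeasible to compute jointly.

We show that the collusion protocol need not be restricted if queries are *deniable*, meaning that a server cannot prove what the client sent it. We give a black-box compiler for every one-round two-server PIR scheme. It preserves correctness and sends each server two queries in place of one. Assume an honest client and risk-neutral servers, whose payoffs have range $V$ and depend on the index and on their own dealings before a deadline. With deposits of $O(V\log(1/\varepsilon))$, the leakage to each server before the deadline is at most $\varepsilon$ in **every** Nash equilibrium. This holds for every collusion protocol, including a trusted mediator, and for arbitrary side information. A non-colluding server loses nothing in expectation.

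For many clients, arbitrary bounded payoffs and discounted repeated play, we bound the leakage by a quantity nearly inversely proportional to the deposit. The results extend to additive secret sharing and to outsourced MPC with private outputs.

## 1. Introduction

A PIR scheme lets a client read entry $a$ of a database without revealing $a$ [2]. With two servers, this can be done with symmetric cryptography alone [3], or unconditionally with subpolynomial communication [4]. In these schemes the two queries together reveal $a$, and the client cannot see whether the servers compare them.

Gong, Henry, Psomas and Kate [1] asked whether payments can stop rational servers from doing so. They allow the servers any collusion protocol and any private knowledge about the client. In their mechanism the client commits to its queries and adds a companion query for a random index. A server that exhibits a nontrivial function of the committed queries is rewarded. They leave generic MPC as an open direction.

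The two allowances are hard to grant together. Suppose the servers know that $a\in\{1,2\}$. They can run an MPC that discards the companion and outputs only $a$. Each colluder now knows essentially what an informed, innocent server would know, so a reward for the first seems to be a reward for false accusations by the second. Secret sharing with snitching [5, 6] deals with MPC by assuming that certain tasks cannot be distributed across machines.

This difficulty concerns a colluder that feeds the MPC its true input. We show that a colluder that damages its input can learn something that even a fully informed server cannot.

**A two-query guessing game.** The client gives each of two servers its real query and an independent dummy query, in a secret random order. A server may bet on which of the two is real. Its guess may be a function of $a$, which the client evaluates later. A server that does not collude wins with probability $1/2$, even if it knows $a$.

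Now let $a$ be uniform in $\{1,2\}$, and let the servers hand their queries to a trusted box. The box finds the matching queries and announces the index. If nothing matches, it hides the failure by announcing a random index. The first server overwrites one of its two queries at random and bets as follows:

> If the box named the client's index, I overwrote the dummy. Otherwise I overwrote the real query.

If it overwrote the dummy, the box is right and the bet wins. If it overwrote the real query, the bet still wins half the time. So it wins with probability $3/4$. In general, an advantage $e$ in learning about $a$ becomes a winning probability $(1+e)/2$.

**From bets to deterrence.** Winnings are paid by the other server, so the box can neutralize the bets by helping both servers win equally often. A fee on bets makes this costly, but a flat fee also protects every leak too small to cover it. We let the stake grow linearly and the fee exponentially. Moderate bets are then almost free, so tiny leaks are worth exploiting. A server with a noticeable advantage keeps raising its stake until the fee is significant, so mutual winnings cost more than the leak is worth.

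### 1.1 Contributions

Our main result is **deterrence against arbitrary collusion protocols** (Theorem 1). Let each of two servers have a payoff of range $V$ that depends on the index and on its own interactions before a deadline. For any positive multiple $L$ of $8$, a deposit of $(4L+2)V$ limits the total leakage before the deadline to $2\cdot2^{-L/2}$ in every Nash equilibrium. Leakage is a statistical distance from an execution in which the client sends only noise, so partial information is covered. The result extends to computational schemes such as [3], and to $k$ servers whose queries are $(k-1)$-wise independent.

Second, we treat **many clients and repeated play** (Theorem 2, Corollary 1). Payoffs may now be arbitrary bounded functions of the whole play, which covers bounded retaliation contracts. The leakage per client is nearly inversely proportional to the deposit. No large pool of servers is needed.

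Third, we extend the mechanism to **coalitions** and to **generic outsourced MPC with private outputs** (Section 5).

Last, we prove **limits on the design** (Section 6). If the queries jointly determine the secret and informed servers must not profit from false reports, then authenticated queries or a redundant server make deterrence impossible. So does insisting on conclusive evidence. Moreover, no other schedule of stakes and fees in our mechanism avoids the logarithmic deposit.

**Scope.** We assume an honest client that returns for settlement, risk-neutral servers, and deniable private channels from the client to the servers. Side payments count towards $V$. As in [1], deterrence lasts for a protection period. We bound what servers learn, and not what an outside buyer learns. If one server never colludes, the privacy of the underlying scheme is retained permanently.

## 2. Preliminaries and overview

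### 2.1 Definitions

**Query schemes.** A client holds a secret $a$ from a finite set $\mathcal A$. It samples $(q_1,\dots,q_k)\leftarrow\mathsf{Query}(a)$ and sends $q_i$ to server $S_i$, where $k\ge2$. In one-round PIR, each server answers from its query and the database $\mathbb D$, and the client recovers $\mathbb D_a$.

**Definition 1.** A scheme is *$(k-1)$-wise independent* if there are distributions $Q_1,\dots,Q_k$ such that, for every $a$ and $i$, the queries $(q_j)_{j\ne i}$ have law $\prod_{j\neq i}Q_j$.

For $k=2$ this is exactly perfect privacy against one server. For every $k$ it holds for additive secret sharing. We assume it throughout, except in Section 3.3 and Proposition 3.

**Solution concept.** A strategy profile is a *$\delta$-equilibrium* if no unilateral deviation raises the deviator's expected utility by more than $\delta$. Our bounds hold for all such profiles, and hence for all refinements of Nash equilibrium.

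### 2.2 Threat model

We place everything outside the protocol in an *environment* $Z$, an arbitrary randomized interactive machine. It chooses $a$ and gives it to the client. It also exchanges finitely many private messages with each server, both before and after the queries are sent. All communication between servers passes through $Z$.

Thus $Z$ can act as an ideal MPC, trusted hardware, a smart contract, or a mediator in the sense of communication equilibrium [15]. Since it knows $a$, it can supply any side information at any time. The mechanism does not depend on $Z$.

**Deniable queries.** The environment sees neither the client's coins nor the channels between the client and the servers. It learns about a server's queries only from that server, which may lie. These are the untappable channels of receipt-free voting [14]. In particular, a server cannot irrevocably hand its end of the channel to $Z$.

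**Payoffs.** Let $x_i$ be the transcript between $S_i$ and $Z$ up to the deadline. The utility of $S_i$ is $u_i+\pi_i$, where $\pi_i$ is the mechanism's payment and $u_i\in[0,V]$. We call payoffs *local* if $u_i=u_i(a,x_i)$. The transcript can record actions taken, information received, and bribes or penalties settled before the deadline. Fixed service fees play no role and are omitted.

**Answers.** We study privacy, and assume that servers answer the queries they received correctly. Every PIR deviation we construct continues to do so. Section 4.2 returns to incorrect answers.

### 2.3 Solution overview

The parameters are a unit of money $\kappa>0$ and a positive multiple $L$ of $8$. Define the fee schedule
$$\psi(0)=0,\qquad \psi(n)=2^{\,n-L}\quad(1\le n\le L).$$

> **Normal service**
>
> 1. The client samples $(q_1,\dots,q_k)\leftarrow\mathsf{Query}(a)$. Independently for each $i$, it samples a dummy $d_i\leftarrow Q_i$ and a uniform position $c_i\in\{\pm1\}$.
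> 2. It sends $S_i$ the pair $p_i$ with slots $p_i[c_i]=q_i$ and $p_i[-c_i]=d_i$.
> 3. Each server answers both slots. The client decodes from the real ones.
>
> **Settlement**
>
> 4. At the deadline, the servers simultaneously submit bets. A bet is a stake $n_i\in\{0,\dots,L\}$ and a function $g_i:\mathcal A\to\{\pm1\}$. The right to bet cannot be waived earlier.
> 5. The outcome of the bet is $o_i=g_i(a)\,c_i$, and $S_i$ is paid
> $$\pi_i=\kappa\Big(n_io_i-\frac1{k-1}\sum_{j\ne i}n_jo_j-\psi(n_i)\Big).$$

The payments sum to $-\kappa\sum_i\psi(n_i)\le0$, so no subsidy is needed. A deposit of $(2L+1)\kappa$ covers any server's loss. Communication and server computation during normal service are doubled.

The honest client reports the outcomes of the nonzero bets. To make them publicly checkable, it can post a perfectly hiding commitment to $(a,c_1,\dots,c_k)$ in step 1 and prove the outcomes in zero knowledge. It never signs or commits to the queries.

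**Leakage.** The *view* $y_i$ of $S_i$ at the deadline consists of $p_i$, $x_i$ and its own coins. It determines the bet. Fix $Z$ and a strategy profile $\sigma$, and call the resulting execution the *real world*. The *dummy world* has the same $Z$ and $\sigma$, but the client replaces each $q_i$ by an independent sample from $Q_i$.

**Definition 2.** The *leakage* $\varepsilon_i$ to $S_i$ is the statistical distance between the laws of $(a,y_i)$ in the real and dummy worlds.

Side information is present in both worlds. Leakage therefore measures what the client's queries add to it.

## 3. Collusion deterrence

### 3.1 Single-shot game

**Theorem 1.** *Let the scheme be $(k-1)$-wise independent, let payoffs be local with values in $[0,V]$, and let $\kappa\ge2V$. For every environment and every $\delta$-equilibrium,*
$$\sum_{i=1}^k\varepsilon_i\le k\Big(2^{-L/2}+\frac{4\delta}{\kappa}\Big).$$

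For example, take $k=2$, $L=80$ and $\kappa=2V$. A deposit of $322V$ gives total leakage at most $2^{-39}$ in every Nash equilibrium.

In the proofs of Sections 3–5 we rescale money so that $\kappa=1$. With expectations taken in the real world, put
$$T_i=\mathbb E[n_io_i],\qquad F_i=\mathbb E[\psi(n_i)],\qquad \bar T_i=\frac1{k-1}\sum_{j\ne i}T_j .$$
Then $\mathbb E[\pi_i]=T_i-\bar T_i-F_i$ and $\sum_i\bar T_i=\sum_iT_i$. Let $u_i^1$ and $u_i^0$ be the expectations of $u_i$ in the real and dummy worlds.

**Erasing a slot.** A server *erases* a slot by replacing it on receipt with a fresh sample from $Q_i$. It then runs $\sigma_i$ on the modified pair. In such a deviation, $y_i$ denotes the view presented to $\sigma_i$. Write $c=(c_1,\dots,c_k)$ and $y=(y_1,\dots,y_k)$.

**Lemma 1.** *For every environment and every profile $\sigma$:*

1. *In the dummy world, $c$ is uniform and independent of $(a,y)$.*
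2. *If $S_i$ erases both slots, then $(a,c,y)$ has its dummy-world law.*
3. *If $S_i$ erases a uniform slot $b$, then $b=c_i$ with probability $1/2$. Given $b=c_i$, the triple $(a,c,y)$ has its dummy-world law. Given $b=-c_i$, it has its real-world law.*

*Proof.* Condition on $c$ and on the entire history before the queries, which includes $a$. The rest of the execution is a fixed randomized function of that history and of the pairs presented to the strategies.

In the dummy world, the $2k$ slots are independent, and both slots of $S_j$ have law $Q_j$. This law does not depend on $c$, which proves part 1.

If $q_i$ is overwritten, the remaining real queries have law $\prod_{j\ne i}Q_j$ by Definition 1. So the slots have the same law as in the dummy world, which proves part 2.

For part 3, the sign $bc_i$ is uniform and independent of the history, of $c$, and of the queries and dummies. If it is $+1$, then $q_i$ is overwritten and the previous paragraph applies. If it is $-1$, then $d_i$ is replaced by another independent sample from $Q_i$, which leaves the real-world law unchanged. ∎

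**The sting.** A *test* is a function $D(a,y_i)\in[0,1]$. Its *advantage* is its real-world mean minus its dummy-world mean. The largest advantage of a test is $\varepsilon_i$.

**Lemma 2.** *Let $D$ have advantage $e$ and let $n$ be a stake. Then $S_i$ has a deviation with expected payment*
$$ne-\psi(n)-\tfrac12\bar T_i .$$
*If payoffs are local, the expectation of $u_i$ under this deviation is $(u_i^1+u_i^0)/2$.*

*Proof.* The server erases a uniform slot $b$ and follows $\sigma_i$ until the deadline. It then draws $\tau$ uniformly from $[0,1]$ and stakes $n$ on
$$g(a')=\begin{cases}-b&\text{if }D(a',y_i)>\tau,\\ \phantom{-}b&\text{otherwise.}\end{cases}$$
It does not need to know $a$ to specify this function.

Averaged over $\tau$, the outcome is $2D(a,y_i)-1$ when $b=-c_i$, and $1-2D(a,y_i)$ when $b=c_i$. By Lemma 1(3), the mean outcome is
$$\tfrac12\big(2\,\mathbb E_{\rm real}D-1\big)+\tfrac12\big(1-2\,\mathbb E_{\rm dummy}D\big)=e .$$

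Each other server $S_j$ wins $T_j$ in expectation when $b=-c_i$. It wins $0$ in expectation when $b=c_i$, by Lemma 1(1). This gives the payment. The claim on $u_i$ follows from Lemma 1(3), because $x_i$ is part of $y_i$. ∎

**Winnings force fees.** The environment can try to discourage the sting by making $\bar T_i$ large. The next lemma shows that this is expensive.

**Lemma 3.** *With local payoffs, every $\delta$-equilibrium satisfies $T_i\le L(F_i+\delta)$.*

*Proof.* Let $T_i^<$ and $F_i^<$ be the contributions to $T_i$ and $F_i$ from the event $n_i<L$. Let $S_i$ follow $\sigma_i$, except that on this event it raises its stake by one with probability $n_i/L$. This changes neither $u_i$ nor the other bets.

Its expected winnings change by exactly $T_i^</L$. A zero stake is never raised, and raising a positive stake doubles the fee. So its expected fee grows by at most $F_i^<$. Hence $T_i^<\le L(F_i^<+\delta)$.

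On the event $n_i=L$ the fee is $1$ and the winnings are at most $L$. Thus $T_i-T_i^<\le L(F_i-F_i^<)$. Add the two inequalities. ∎

*Proof of Theorem 1.* Put $\Delta_i=u_i^1-u_i^0$. Since $u_i/V$ is a test and $V\le1/2$, we have $\Delta_i\le\varepsilon_i/2$. Write $T,F,\Delta,\varepsilon$ for the sums over $i$. The equilibrium utility of $S_i$ is
$$U_i=u_i^1+T_i-\bar T_i-F_i .$$

Erasing both slots and staking zero gives utility $u_i^0$, by Lemma 1(1) and (2). So $u_i^0\le U_i+\delta$, and summing gives
$$F\le\Delta+k\delta. \tag{1}$$

Next apply Lemma 2 with an optimal test and stake $L/2$:
$$\frac{u_i^1+u_i^0}2+\frac L2\varepsilon_i-2^{-L/2}-\frac{\bar T_i}2\le U_i+\delta .$$
Summing gives
$$\frac L2\varepsilon\le\frac\Delta2+\frac T2-F+k2^{-L/2}+k\delta. \tag{2}$$

By Lemma 3 and then (1),
$$\frac T2-F\le\Big(\frac L2-1\Big)F+\frac L2k\delta\le\Big(\frac L2-1\Big)\Delta+(L-1)k\delta .$$
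Substitute this into (2) and use $\Delta\le\varepsilon/2$:
$$\frac L2\varepsilon\le\frac{L-1}2\Delta+Lk\delta+k2^{-L/2}\le\frac L4\varepsilon+Lk\delta+k2^{-L/2}. \tag{3}$$
Therefore $\varepsilon\le4k\delta+(4/L)\,k\,2^{-L/2}$, which proves the theorem. ∎

### 3.2 Many clients and repeated games

Now let an *epoch* contain $m$ sessions with a common deadline. The environment chooses the secrets $a_1,\dots,a_m$, possibly adaptively. Each honest client runs the normal service independently, with positions $c_{t,i}$.

Each server places a **single** bet per epoch. It names a session $t$, a stake and a function $g_i$, and its outcome is $g_i(a_t)c_{t,i}$. The payment rule and the deposit formula are unchanged.

We also drop locality. The payoff $u_i\in[0,V]$ for the whole epoch may be any function of the entire play. It may depend on what rivals learn, or on a contract that pays out after seeing the bets.

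Let *world $t$* be the execution in which only session $t$ is replaced by dummies. Let $\varepsilon_{i,t}$ be the statistical distance between the laws of $(a_t,y_i)$ in the real world and in world $t$.

**Theorem 2.** *For every $(k-1)$-wise independent scheme, every $m$, every environment, all payoffs in $[0,V]$, every $\delta$-equilibrium and every session $t$,*
$$\sum_{i=1}^k\varepsilon_{i,t}\le k\Big(2^{-L/8}+\frac{53(V+\delta)}\kappa\Big).$$

For fixed $k$ and exact equilibria, leakage $\varepsilon$ therefore costs a deposit of $O\big((V/\varepsilon)\log(1/\varepsilon)\big)$.

The new difficulty is that the environment still knows positions in other sessions after session $t$ is erased. It can punish the erasure by revealing them.

*Proof.* Fix $t$, and write $\varepsilon_i=\varepsilon_{i,t}$ and $R=k(V+\delta)$. As before, $T,F,\varepsilon$ are sums over $i$. Primes denote quantities in world $t$. The proof of Lemma 1 applies to erasures in session $t$, with world $t$ as the dummy world. In part 1, only the positions of session $t$ are claimed to be independent of the rest.

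Equilibrium utilities sum to at most $kV-F$, and $u_i\ge0$ under any deviation. Hence:

$(\ast)$ *Choose one unilateral deviation for each server. The deviators' expected payments, each under its own deviation, sum to at most $R-F$.*

*Step 1: fees.* Suppose a server erases every slot of every session and stakes zero. Then all positions are independent of the secrets and views, so its expected payment is zero. By $(\ast)$, $F\le R$.

*Step 2: winnings.* Let $w(n)=\min\{1,4\psi(n)\}$, and let $W_i'$ be the mean of $w(n_i)$ in world $t$. Since $w(n_i)\in[0,1]$ is a function of $y_i$,
$$W_i'\le4F_i+\varepsilon_i .$$

Let $S_i$ erase both slots of session $t$ and follow $\sigma_i$. If $n_i\le L-2$, let it raise its stake by two with probability $n_i/L$. Its fee is then at most $w(n_i)$.

Stakes $n_i\ge L-1$ have $w(n_i)=1$, so they contribute at most $LW_i'$ to $T_i'$. The deviator's expected payment is therefore at least
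$$T_i'+\frac2L\big(T_i'-LW_i'\big)-W_i'-\bar T_i' .$$
Summing and using $(\ast)$ and Step 1,
$$\frac2LT'\le R+3\sum_iW_i'\le13R+3\varepsilon .$$

Apply the same raise without any erasure. The mean of $w(n_i)$ is now at most $4F_i$, and we get $\frac2LT\le13R$. Together,
$$\frac{T+T'}2\le\frac{13L}2R+\frac{3L}4\varepsilon. \tag{4}$$

*Step 3: the sting.* Use the deviation of Lemma 2 on session $t$, with an optimal test and stake $7L/8$. The deviator's own mean outcome is again $\varepsilon_i$. The other bets are distributed as in the real world or as in world $t$, each with probability $1/2$. So its expected payment is
$$\frac{7L}8\varepsilon_i-2^{-L/8}-\frac{\bar T_i+\bar T_i'}2 .$$
By $(\ast)$ and (4),
$$\frac L8\varepsilon\le k2^{-L/8}+R+\frac{13L}2R .$$
Since $L\ge8$, this gives $\varepsilon\le k2^{-L/8}+53R$. ∎

**Infinite repetition.** Let epochs repeat forever with discount factor $\beta\in(0,1)$ and payoffs in $[0,V]$ per epoch. The environment keeps its state, and deposits are replenished. Past bets and payments may be public.

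**Corollary 1.** *In every Nash equilibrium of the repeated game, every session $t$ satisfies, at the deadline of its epoch,*
$$\sum_i\varepsilon_{i,t}\le k\Big(2^{-L/8}+\frac{53V}{(1-\beta)\kappa}\Big).$$

*Proof.* Fix the epoch containing $t$. Extend each deviation in that epoch by following $\sigma_i$ beforehand, and by erasing everything and staking zero afterwards. Earlier utility is unchanged, and the deviator's later expected utility is nonnegative.

Payments never have a positive sum. So the equilibrium utilities from this epoch onwards, discounted to this epoch, sum to at most $kV/(1-\beta)-F$. Hence $(\ast)$ holds with $R=kV/(1-\beta)$. The proof of Theorem 2 uses the equilibrium only through $(\ast)$. ∎

### 3.3 Computationally private schemes

Suppose that each $Q_i$ is efficiently samplable and that Definition 1 holds only against polynomial-size distinguishers. Every computationally private one-round two-server scheme qualifies: take $Q_i$ to be the law of $q_i$ for a fixed index.

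Let $k$ be constant, and let $m$ and $L$ be polynomial in the security parameter. Let the environment, strategies and payoffs be polynomial-size, and let bets be given as circuits. Call a profile a $\delta$-equilibrium if no polynomial-size deviation gains more than $\delta+\kappa\cdot\mathrm{negl}$.

**Corollary 2.** *In this setting, for all polynomial-size tests $D_1,\dots,D_k$, the sum of their absolute advantages obeys the bounds of Theorems 1 and 2, under the respective payoff assumptions, up to a negligible term.*

*Proof.* In Lemma 1, the equalities of laws after $q_i$ is overwritten become computational indistinguishability. The other statements remain exact.

Redefine $\varepsilon_i$ as the largest advantage among $D_i$, $w(n_i)$, the test $u_i/V$ in the local case, and their complements. The proofs use $\varepsilon_i$ in only two ways: as an upper bound on these advantages, and as the advantage of the test in the sting. The maximizing test can be chosen non-uniformly. All deviations are then polynomial-size, and each inequality holds up to a negligible term. ∎

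## 4. Malicious client or servers

### 4.1 Malicious servers

Call a server *silent* if it stakes zero and computes its messages to $Z$ without reading its pairs.

**Proposition 1.** *Suppose $S_j$ is silent and the other servers use arbitrary strategies, possibly knowing $a$. Then:*

1. *Their joint view, together with $a$, has its dummy-world law.*
2. *The outcomes of their bets are independent uniform signs, independent of $a$ and of that view.*

*In particular, $\mathbb E[\pi_j]=0$, no server has a positive expected payment, and settlement reveals nothing about $a$.*

*Proof.* A silent server behaves identically if it erases both slots. By Lemma 1(2), we may therefore work in the dummy world. There, by Lemma 1(1), each $o_i=g_i(a)c_i$ is masked by its own independent uniform sign. ∎

The same proof covers many sessions. It also covers the setting of Section 3.3, up to negligible terms.

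The protection holds in expectation only: a malicious server can force a fair gamble on a silent one. Proposition 3 shows that requiring conclusive evidence would destroy deterrence.

**Corollary 3 (Existence of a non-colluding equilibrium).** *Let payoffs be local. Take any Nash equilibrium of the game in which the client sends empty messages and there are no bets. Playing it silently is a Nash equilibrium of our game, with zero leakage and zero payments.*

*Proof.* When the others are silent, a deviator's pair amounts to private randomness, by Proposition 1. So the deviator cannot raise its expected $u_i$. Its expected payment is at most zero. ∎

### 4.2 Malicious client

The honest-client assumption matters. A client that tells $S_i$ its position lets $S_i$ win at the others' expense. A server could also learn its position by spoiling one answer and watching the client's reaction.

Both attacks disappear with a *sealed client*. This is an ideal functionality that takes $a$ from the user, runs the client's algorithm without revealing its coins, and settles the bets. It releases the retrieved entry only if all $2k$ answers are correct.

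**Proposition 2.** *With a sealed client and a perfectly correct PIR scheme, a silent server that answers correctly has expected payment zero. This holds even against the user and all other servers together, and even if they answer incorrectly.*

*Proof.* Both slots are checked, so whether the entry is released depends only on the coalition's own pairs and answers. The released value is $\mathbb D_a$. Thus the coalition could compute the user's output by itself, and Proposition 1 applies. ∎

Theorems 1 and 2 are unaffected, since their deviations answer the true pairs correctly. Mediated MPC [18] combined with succinct proofs of the answers is a natural candidate for realizing a sealed client. We do not prove such a realization here.

## 5. Coalitions and generic computation

### 5.1 Strong coalitions

Partition the servers into at least two blocks, unknown to the mechanism. Each block $B$ acts as one player. It sees its members' pairs, places their bets, collects their payments, and has a local payoff in $[0,V]$. Define $\varepsilon_B$ from its joint view.

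**Corollary 4.** *In the single-shot game with $\kappa\ge2(k-1)V$, every $\delta$-equilibrium among the blocks satisfies*
$$\sum_B\varepsilon_B\le k(k-1)\big(2^{-L/2}+4\delta/\kappa\big).$$

*Proof.* Let $\rho_B=(k-|B|)/(k-1)$, which lies in $[1/(k-1),1]$. The expected payment of $B$ is $T_B-\bar T_B-F_B$, where
$$T_B=\rho_B\sum_{i\in B}T_i,\qquad \bar T_B=\frac{|B|}{k-1}\sum_{j\notin B}T_j,\qquad F_B=\sum_{i\in B}F_i .$$
Again $\sum_BT_B=\sum_B\bar T_B$, so (1) holds for blocks. Raising all members' stakes as in Lemma 3 gives $T_B\le L(F_B+\delta)$.

Let one member run the sting with a test on the block's view, while the others stake zero. The block's expected payment is $\rho_B\frac L2\varepsilon_B-2^{-L/2}-\bar T_B/2$.

So the first inequality in (3) holds with its left side divided by $k-1$. Since now $\Delta\le\varepsilon/(2(k-1))$, the bound follows. ∎

### 5.2 Outsourced MPC with private outputs

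Let $m$ honest clients hold bit strings $a_1,\dots,a_m$. Client $t$ wants $f_t(a_1,\dots,a_m)$, and does not react observably to it before the deadline.

Client $t$ draws a one-time pad $z_t$. Its real queries are XOR shares of $(0^s,a_t,z_t)$, and its dummies are uniform strings. The servers feed their pairs, once, to an ideal MPC. For each $t$, the MPC looks for a choice of one slot per server whose XOR starts with $0^s$. This is a linear system in $k$ binary unknowns.

If every $t$ has a unique choice, the MPC decodes the inputs and pads and announces each $f_t\oplus z_t$. Otherwise it announces uniform strings.

**Corollary 5.** *Honest execution is correct except with probability $m2^{k-s}$. Theorem 2 applies to the clients' inputs, and so does Theorem 1 when $m=1$. A server that stakes zero and uses its pairs only as its input to this MPC has expected payment zero.*

*Proof.* Any choice that includes a dummy has a uniform prefix, so a union bound gives correctness. XOR sharing satisfies Definition 1, and the MPC is part of the environment. Hence the theorems apply.

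For the last claim, consider the pad parts of that server's slots. They are independent and uniform given the secrets, the positions, the other servers' pairs, and the remaining parts of its own slots. For a real slot this holds because $z_t$ is uniform.

The choice of slots does not depend on these pad parts. So the announcements are uniform and independent of the listed data, whatever the others input. We may replace them by fresh random strings. The server is then silent, and Proposition 1 applies. ∎

In this application a sting also feeds its erased share to the legitimate MPC, which may spoil the output. Any resulting loss to the server must be counted in $V$.

## 6. Limits on the design

### 6.1 Authentication, redundancy and conclusive evidence

The next proposition formalizes the simulation obstacle from the introduction, which also motivates [5, 11].

Consider any protocol in which the client sends messages $q_1,\dots,q_k$ and each server later files a report. Payments lie in $[-M,M]$ and may depend on $a$, the client's coins and all reports. They are zero if all reports are empty. Let $a$ be uniform on two values, and suppose a decoder recovers it from the messages with error at most $\xi$.

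Consider one server reporting while all other reports are empty. The payment rule is:

- *safe* if no report computed from $(a,q_i)$ has positive expected payment;
- *$\gamma$-conclusive* if every report computed from $q_i$ earns a positive payment with probability at most $\gamma$.

**Proposition 3.** *Suppose one of the following holds, and put $\gamma=0$ in the first two cases.*

1. *The rule is safe, and the environment can recognize the true $q_1$.*
2. *The rule is safe, and the decoder does not read $q_1$.*
3. *The rule is $\gamma$-conclusive.*

*Then some environment with local payoffs in $[0,V]$ has a $(2M(\xi+\gamma)+V\xi)$-equilibrium in which $S_1$ learns $a$ with probability at least $1-\xi$.*

*Proof.* The environment collects the messages and sends the decoded bit to $S_1$. In case 1 it sends a fixed bit if $S_1$ submitted a false message. Then $S_1$ guesses $a$ and earns $V$ if it is right. The other servers hear nothing and earn zero.

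Let everyone submit true messages and file empty reports. A server other than $S_1$ gains at most $\gamma M$ by deviating, and $S_1$ can raise $u_1$ by at most $V\xi$.

In cases 1 and 2, the bit that a deviating $S_1$ receives can be computed from $a$, $q_1$ and its coins, except with probability $\xi$. By safety, its expected payment is at most $2M\xi$.

In case 3, a server that guesses this bit reproduces the deviation with probability $1/2$. So the deviation earns a positive payment with probability at most $2\gamma$. ∎

Case 1 applies to safe rules that publish commitments to the queries and give the servers the openings, as in [1]. With one uniform companion index in a database of $N$ entries, $\xi\le1/N$. Case 2 covers $t$-out-of-$k$ secret sharing with $t<k$. It also covers an outside buyer, whose message is empty.

### 6.2 The logarithmic deposit

Keep our normal service and form of bet, but allow any finite set of stakes $s\in[0,K]$ containing $0$, where $K>0$. Allow any fees $\psi(s)\in[0,K]$ with $\psi(0)=0$. Stakes and fees are now measured in money.

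Use the basic two-server scheme of [2], in which $q_1$ is uniform in $\{0,1\}^N$ and $q_1\oplus q_2$ is the unit vector $e_a$.

**Theorem 3.** *For every such schedule and every $N\ge3$, some environment with local payoffs in $[0,V]$ has an $O((K+V)2^{-N})$-equilibrium in which each server has leakage at least $2^{-4K/V-4}$.*

Letting $N$ grow shows that a guarantee like Theorem 1, with leakage $\varepsilon$, needs stakes of $\Omega(V\log(1/\varepsilon))$ in this family of mechanisms.

*Proof.* Let $\varphi(x)=\max_s\,(sx-\psi(s))$, with maximizer $s_x$. Then $0\le\varphi(x)/x\le K$ for $x>0$. If $\psi(s_x)>Vx/2$, then
$$\frac{\varphi(2x)}{2x}\ge\frac{2\varphi(x)+\psi(s_x)}{2x}>\frac{\varphi(x)}x+\frac V4 .$$
With $J=\lceil4K/V\rceil$, this cannot hold for all $x\in\{2^{-2},\dots,2^{-J-1}\}$. Fix $x$ in that set with $\psi(s_x)\le Vx/2$.

Let $a$ be uniform on two indices, which we label $\pm1$. The environment takes one string from each server and calls the strings *valid* if their XOR is $e_a$. It sends each server a sign $\alpha_i$. Given $a$ and the strings, these signs are independent, with mean $4xa$ if the strings are valid and mean $0$ otherwise. Each server then guesses $a$ and earns $V$ if it is right.

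Let $S_i$ submit a uniform slot $b_i$, guess $\alpha_i$, and stake $s_x$ on $g_i(a')=b_i\alpha_ia'$.

Consider any deviation by $S_i$. We may assume that its two slots differ and that the other server's dummy never yields validity. This changes utilities by $O((K+V)2^{-N})$. There are two cases.

- **It submits neither slot.** Both signs are noise and both bets have mean outcome zero. Its utility is at most $V/2$.
- **It submits slot $b$.** The strings are valid with probability $1/4$, so the other bet has mean outcome $x$. Given its pair and coins,
$$\Pr[a,c_i,\alpha_i]=\tfrac18\big(1+2x\,\alpha_ia\,\mathbf 1[c_i=b]\big).$$
Given $\alpha_i$, its best guess is right with probability $(1+x)/2$, and its best bet has mean outcome $x$. Its utility is at most
$$\frac{V(1+x)}2+\varphi(x)-s_xx=\frac V2+\frac{Vx}2-\psi(s_x).$$

The prescribed strategy attains the last value, which is at least $V/2$. So the profile is an equilibrium up to the stated error.

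Validity has probability at least $1/4$ in the real world and $2^{-N}$ in the dummy world. The test $\mathbf 1[\alpha_i=a]$ therefore has advantage at least $2x(1/4-2^{-N})\ge x/4\ge2^{-4K/V-4}$. ∎

## 7. Related work

**Deterring collusion against privacy.** The problem, the companion query and the idea of a guessing game come from [1]. We replace the companion by mutually independent dummies, remove the commitments to queries, and let guesses depend on the secret. Gong, Kate, Maji and Nguyen [7] design deterrence mechanisms for verifiable secret sharing. Both works tolerate some malicious parties, whereas our deterrence theorems need every server to be rational. Lin et al. [12] compute the penalty needed when a leak remains useful for many rounds, taking the penalty mechanism as given.

**Cryptographic evidence.** Secret sharing with snitching [5, 6] is the closest work that handles collusion through MPC. It produces conclusive proofs, under the assumption that some computations cannot be distributed. We know of no earlier mechanism that deters collusion through an unrestricted mediator under arbitrary side information. Our price is deniable queries, statistical evidence and a client that returns for settlement. Traceable secret sharing [10] assumes that a tracer obtains a reconstruction box. Self-incriminating proofs [11] address rogue threshold decryption.

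**Side contracts.** Dong et al. [19] use contracts to induce betrayal in outsourced computation. Kelkar et al. [8] show that unconditional security by whistleblowing is impossible when colluders can impose arbitrary penalties on defectors. Our results are consistent with theirs, because such penalties count towards $V$.

**Borrowed ideas.** The sting framework [9] has an informer engage an adversarial service in order to prove that it exists, and we take the word from there. Our erasure is a selective-failure attack [13], turned against the colluders' own protocol. Fake executions are familiar from rational secret sharing [17]. A menu of stakes with increasing marginal cost is a form of scoring rule [16].

## 8. Concluding remarks and future directions

A collusion protocol that reveals something about the secret must behave differently when a real query is missing. One deniable dummy query lets a colluder measure that difference and bet on it. With an honest client and bounded payoffs, this is enough to replace non-collusion by rationality during a protection period, in every one-round two-server PIR scheme.

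Three questions remain. The first is to realize the sealed client efficiently while keeping queries deniable, which an open system would need. The second is whether the logarithmic deposit is necessary for all mechanisms, since Theorem 3 covers only schedules of stakes and fees. The third is MPC with public outputs, where the legitimate output itself can tell a server which slot it erased.
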